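\documentclass{article}
\usepackage[a4paper, margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A short proof of the convergence rate bound for push-sum algorithms with homogeneous correlations on transitive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of Gerencs\'er and Kornyik on the almost sure convergence rate of push-sum algorithms. The setting is theirs. Updates are i.i.d.\ without zero rows, the network is connected, symmetric and transitive, the messages have homogeneous first and second moments, and either the edge weights are equal or each sender has at most one recipient per step.

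The mean square estimate follows from a one-step identity for an explicit weighted norm. The almost sure estimate then follows from the monotonicity of the error and the law of large numbers. Two technical hypotheses of the original theorem turn out to be unnecessary, and one of its coefficients can be improved.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed averaging, the vertices of a network seek the mean of their initial values by exchanging messages with their neighbors. Doubly stochastic updates do this directly, but directed and asynchronous messages usually give updates that are only column-stochastic. The \emph{push-sum} scheme \cite{KDG}, generalized as \emph{weighted gossip} \cite{BBTTV}, removes the resulting bias by applying the same updates to a vector of weights and reporting the ratios. This note is about the speed at which these ratios converge.

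{\bf Related work.} Kempe, Dobra and Gehrke \cite{KDG} proved exponential convergence on the complete graph using a quadratic potential. For finitely many update matrices with positive diagonals, Iutzeler, Ciblat and Hachem \cite{ICH} bounded the almost sure (a.s.) rate along a random sequence of times. Gerencs\'er and Gerencs\'er \cite{GG} identified the exact rate as a gap between Lyapunov exponents. Gerencs\'er \cite{G} then obtained a bound along the whole timeline in terms of the spectral radius of an $N^2\times N^2$ matrix, where $N$ is the number of vertices.

On transitive networks, Gerencs\'er and Kornyik replaced this spectral radius by the largest root of an explicit polynomial of degree $N-1$. They did so first for synchronous gossip \cite{GK24} and then for homogeneous correlation structures \cite[Theorem 1]{GK25}. The latter is the theorem we prove here. Their argument computes the matrix map $X\mapsto\mE[AXA^\top]$, shows that its iterates commute with the network matrix, passes to a recursion on eigenvalues, and uses the characteristic polynomial of that recursion from \cite{GK24}. The weights are handled by a subexponential estimate \cite[Lemma 10]{G}, which rests on \cite[Lemma 44]{GG}. The recent extensions to Markovian updates \cite{GK26} and to matrices with zero rows \cite{GS} also go through such subexponential estimates.

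{\bf Contributions.} Our proof has two steps, and it invokes no result of the papers above. First, we write down a norm whose square is multiplied in expectation by at most $\xi$ in one update, for any given $\xi$ above the largest root. This takes one scalar computation, with no matrix recursion or determinant. Second, we look at the weights only at times when they are bounded below by a constant. The error is monotone and the ratio of consecutive such times tends to $1$, so no subexponential estimate is needed. As by-products, the logarithmic moment condition and the loop condition of \cite{GK25} can be dropped, and one coefficient can be lowered (Corollary \ref{cor:sharp}).

Several of the ideas are borrowed. Quadratic Lyapunov functions are the standard tool for mean square stability, see e.g.\ \cite{HH}, and inequality \eqref{eq:gain} below is a small-gain condition of the kind studied in \cite{Ba}. Symmetry was used in the mean square analysis of consensus in \cite{FZ}, and we use transitivity as in \cite{GK24,GK25}, to turn a quantity attached to a vertex into a trace. The monotonicity of the error and the random times both appear in \cite{ICH}, and building a positive matrix product is a version of the flooding argument of \cite{BBTTV}. What we add is the choice of norm, the interpolation between the random times, and the derivation of positivity from mean square decay.

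{\bf Layout.} Section \ref{sec:model} fixes the model. Section \ref{sec:bound} states the theorem, carries out the first step and deduces the theorem. The second step is proved in Appendix \ref{app:as}. Appendix \ref{app:mean}, which is not part of the proof, explains the form of the first moment condition.

\section{Model description}
\label{sec:model}

Let $N\geq2$, $x(0)\in\mR^N$ and $w(0)=\one$. Given random column-stochastic matrices $A(t)$, push-sum is the iteration
\[
x(t)=A(t)x(t-1),\qquad w(t)=A(t)w(t-1).
\]
Vertex $i$ estimates $\bar x=N^{-1}\sum_j x_j(0)$ by $z_i(t)=x_i(t)/w_i(t)$. We write
\[
\varepsilon(t)=\max_i|z_i(t)-\bar x|,\qquad H(t)=A(t)\cdots A(1).
\]
The standard basis vectors are denoted by $e_i$ and the Euclidean norm by $\|\cdot\|$.

Decompose $A(t)=I+C(t)-D(t)$. Here $c_{ji}\geq0$ is the fraction that $i$ sends to $j$, $c_{ii}=0$, and $D$ is diagonal with $d_{ii}=\sum_jc_{ji}\leq1$. We omit $t$ when only one update is involved. The moments of the messages are prescribed by a column-stochastic matrix $P=(p_{ji})$ and constants $q,u,r\geq0$ and $\alpha,\beta\in\mR$:
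\begin{equation}
\label{eq:moments}
\mE[c_{ji}]=q\sqrt u\,p_{ji},\qquad
\mE[c_{ji}c_{lk}]=
\begin{cases}
\alpha q^2p_{ji}p_{lk} & i\neq k,\\
\beta q^2p_{ji}p_{li} & i=k,\ j\neq l,\\
(qr)^2p_{ji} & i=k,\ j=l.
\end{cases}
\end{equation}

\begin{assumption}
\label{ass:C}
The matrices $A(t)$ are i.i.d., satisfy \eqref{eq:moments}, and a.s.\ have no zero row.
\end{assumption}

\begin{assumption}
\label{ass:P}
The matrix $P$ is symmetric and its positive entries form a connected graph. It is also transitive: for all $i,k$, some permutation matrix $\Pi$ with $\Pi e_i=e_k$ commutes with $P$.
\end{assumption}

\begin{remark}
\label{rem:model}
In \cite{GK25} it is further assumed that $q\sqrt u<1$ and that the smallest positive entry of $C$ has an integrable logarithm. We need neither condition. Display (1) of \cite{GK25} records only the column sums of the relation $\mE C=q\sqrt u\,P$. The entrywise relation is the one derived in the text following that display, and the proof there also uses that $\mE C$ is a multiple of $P$. This reading is necessary: Appendix \ref{app:mean} shows that the bound can fail if only the column sums are prescribed.
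\end{remark}

\section{The rate bound via a weighted norm}
\label{sec:bound}

\begin{theorem}[Gerencs\'er and Kornyik \cite{GK25}]
\label{thm:main}
Suppose that Assumptions \ref{ass:C} and \ref{ass:P} hold and that $P$ has zero diagonal. Suppose also that either all entries of $P$ lie in $\{0,c\}$ for some $c\in(0,1)$, or $\beta=0$, in which case $\beta c$ is read as $0$. Let $1=\lambda_1\geq\dots\geq\lambda_N$ be the eigenvalues of $P$, put $\mu_j=1-\lambda_j$ and
\[
\Delta_j=1-2q\sqrt u\,\mu_j+\alpha q^2\mu_j^2,\qquad
b_j=\mu_j\big((\beta-\alpha)\mu_j-\beta c+2r^2\big),
\]
and let $\xi_1$ be the largest real root of the polynomial
\[
f(\xi)=\prod_{i>1}(\xi-\Delta_i)\cdot\bigg(1-\frac{q^2}N\sum_{j>1}\frac{b_j}{\xi-\Delta_j}\bigg).
\]
Then $\xi_1\geq0$ and, with the convention $\log0=-\infty$,
\begin{equation}
\label{eq:rate}
\limsup_{t\to\infty}\frac1t\log\varepsilon(t)\leq\frac12\log\xi_1\qquad\text{a.s.}
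\end{equation}
\end{theorem}

If $q=0$, then $A=I$ and $\xi_1=1$, so the claim is trivial. In the rest of this section we work under the hypotheses of the theorem with $q>0$. Put
\[
\kappa=r^2-\beta c,\qquad b_j^*=(\beta-\alpha)\mu_j^2+2\kappa\mu_j=b_j-\beta c\mu_j .
\]
In both cases of the theorem $\beta p_{ji}^2=\beta cp_{ji}$, so the second moments fit into one formula:
\begin{equation}
\label{eq:unified}
q^{-2}\,\mE[c_{ji}c_{lk}]=\alpha p_{ji}p_{lk}+\ind(i=k)\,(\beta-\alpha)p_{ji}p_{li}+\ind(i=k,\,j=l)\,\kappa p_{ji}.
\end{equation}
The following lemma contains all we need to know about $\xi_1$.

\begin{lemma}
\label{lem:root}
The polynomial $f$ has a real root, and every $\xi>\xi_1$ satisfies
\begin{equation}
\label{eq:gain}
\xi>\max_{j>1}\Delta_j\qquad\text{and}\qquad
\sigma(\xi):=\frac{q^2}N\sum_{j>1}\frac{b_j^*}{\xi-\Delta_j}<1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\beta,\kappa\geq0$. This is clear if $\beta=0$. Otherwise $c<1$ provides $j\neq l$ with $p_{j1}=p_{l1}=c$, and then $\mE[c_{j1}c_{l1}]=\beta q^2c^2$ and $\mE(c_{j1}-c_{l1})^2=2q^2c\kappa$. Summing \eqref{eq:unified} over $j,l$ gives $\mE(d_{11}-d_{22})^2=2q^2(\beta-\alpha+\kappa)$, so $\beta-\alpha+\kappa\geq0$ as well. As $\mu_j\in[0,2]$,
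\[
b_j\geq b_j^*=(\beta-\alpha+\kappa)\mu_j^2+\kappa\mu_j(2-\mu_j)\geq0 .
\]
Hence the monic polynomial
\[
f(\xi)=\prod_{i>1}(\xi-\Delta_i)-\frac{q^2}N\sum_{j>1}b_j\prod_{i>1,\,i\neq j}(\xi-\Delta_i)
\]
is non-positive at $\max_{j>1}\Delta_j$, and so it has a root at least that large. For $\xi>\xi_1$ we have $f(\xi)>0$, which gives $\sigma(\xi)<1$ because $b_j^*\leq b_j$.
\end{proof}

We now define the norm. Let $v_1=\one/\sqrt N,v_2,\dots,v_N$ be orthonormal with $Pv_j=\lambda_jv_j$. For $\xi>\max_{j>1}\Delta_j$ set
\[
G=\sum_{j>1}\frac{v_jv_j^\top}{\xi-\Delta_j},\qquad \|y\|_G^2=y^\top Gy .
\]
Then $\|\cdot\|_G$ is a norm on $\one^\perp$.

\begin{prop}
\label{prop:step}
For every $\xi>\max_{j>1}\Delta_j$ and $y\in\one^\perp$,
\begin{equation}
\label{eq:step}
\mE\|Ay\|_G^2=\xi\|y\|_G^2-\big(1-\sigma(\xi)\big)\|y\|^2 .
\end{equation}
\end{prop}

\begin{proof}
Let $L=I-P$, so that $Lv_j=\mu_jv_j$. We have
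\[
Ay=y+\sum_{i,j}c_{ji}\,y_i\,(e_j-e_i),\qquad \sum_jp_{ji}(e_j-e_i)=-Le_i .
\]
Expanding the square and using \eqref{eq:moments} and \eqref{eq:unified} gives
\begin{equation}
\label{eq:expand}
\mE\|Ay\|_G^2=\|y\|_G^2-2q\sqrt u\,y^\top GLy+\alpha q^2\|Ly\|_G^2+q^2\sum_is_iy_i^2,
\end{equation}
where
\[
s_i=(\beta-\alpha)\|Le_i\|_G^2+\kappa\sum_jp_{ji}\|e_j-e_i\|_G^2 .
\]
The first three terms on the right of \eqref{eq:expand} add up to
\[
\sum_{j>1}\frac{\Delta_j}{\xi-\Delta_j}(v_j^\top y)^2=\xi\|y\|_G^2-\|y\|^2 .
\]
By connectivity $\lambda_1$ is simple, and $\Delta_j$ depends only on $\lambda_j$, so $G$ is a polynomial in $P$. Every permutation matrix commuting with $P$ therefore commutes with $G$ and $L$. By transitivity all the $s_i$ are equal, and hence equal to their average. Since $\sum_{i,j}p_{ji}(e_j-e_i)(e_j-e_i)^\top=2L$, this yields
\[
q^2s_i=\frac{q^2}N\Tr\Big(G\big((\beta-\alpha)L^2+2\kappa L\big)\Big)=\sigma(\xi).
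\]
Thus the last term of \eqref{eq:expand} is $\sigma(\xi)\|y\|^2$.
\end{proof}

The second step does not use the correlation structure. It is proved in Appendix \ref{app:as}.

\begin{prop}
\label{prop:as}
Let $A(t)$ be any i.i.d.\ column-stochastic matrices without zero rows such that $\mE A(1)\one=\one$. Let $\xi>0$, and suppose that $\mE\|H(t)y\|^2=O(\xi^t)$ for every $y\in\one^\perp$. Then $\limsup_t\frac1t\log\varepsilon(t)\leq\frac12\log\xi$ a.s.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\xi>\xi_1$. By \eqref{eq:gain} and \eqref{eq:step}, every non-zero $y\in\one^\perp$ satisfies $0\leq\mE\|Ay\|_G^2<\xi\|y\|_G^2$. In particular every such $\xi$ is positive, so $\xi_1\geq0$. The matrix $A(t)$ maps $\one^\perp$ into itself and is independent of $H(t-1)$, so by induction
\[
\mE\|H(t)y\|_G^2\leq\xi^t\|y\|_G^2\qquad(y\in\one^\perp).
\]
The norms $\|\cdot\|_G$ and $\|\cdot\|$ are equivalent on $\one^\perp$, and $\mE A=I-q\sqrt u\,(I-P)$ fixes $\one$. Hence Proposition \ref{prop:as} applies. Letting $\xi\downarrow\xi_1$ along a sequence gives \eqref{eq:rate}.
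\end{proof}

\begin{corollary}
\label{cor:sharp}
Theorem \ref{thm:main} remains true with $b_j^*$ in place of $b_j$, that is, with $-2\beta c$ in place of $-\beta c$. The resulting root is at most $\xi_1$.
\end{corollary}

\begin{proof}
The only property of $b_j$ used above is $b_j\geq b_j^*$. By \eqref{eq:gain}, the modified polynomial is positive on $(\xi_1,\infty)$.
\end{proof}

\appendix
\section*{Appendix}

\section{From mean square to almost sure rates}
\label{app:as}

\begin{proof}[Proof of Proposition \ref{prop:as}]
\emph{The error is monotone.} The weights stay positive because no $A(t)$ has a zero row. Each new estimate
\[
z_j(t)=\sum_i\frac{a_{ji}(t)w_i(t-1)}{w_j(t)}\,z_i(t-1)
\]
is a convex combination of the previous ones, so $\varepsilon(t)$ is non-increasing. This settles the case $\xi\geq1$, and we assume $\xi<1$ from now on.

\emph{Some product is positive.} Call a non-negative matrix \emph{attainable} if, for some $t\geq1$, $H(t)$ has the same pattern of zeros with positive probability. Attainable matrices have no zero row or column, and by independence they are closed under multiplication. Since $\mE H(t)\one=\one$ and $e_k-\one/N\in\one^\perp$, for each $j$ we have
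\[
\mE\min_kH(t)_{jk}\geq\frac1N-\sum_k\mE\big\|H(t)(e_k-\one/N)\big\|=\frac1N-O(\xi^{t/2}).
\]
This is positive for large $t$, so some attainable matrix $R_j$ has a positive $j$th row. Given an attainable $M$ and an index $i$, choose $j$ with $M_{ij}>0$. Then row $i$ of $MR_j$ is positive, and so is every row that was positive in $M$. Doing this for $i=1,\dots,N$ in turn produces a positive attainable matrix. Hence there are $m\geq1$ and $\delta>0$ such that, with some probability $\pi>0$, all entries of $H(m)$ are at least $\delta$.

\emph{Interpolation.} Let $t_1<t_2<\cdots$ be the multiples $t$ of $m$ for which all entries of $A(t)\cdots A(t-m+1)$ are at least $\delta$. These blocks are i.i.d., so by the strong law of large numbers $t_n/n\to m/\pi$, and thus $t_{n+1}/t_n\to1$ a.s. The weights always sum to $N$, so $w_i(t_n)\geq\delta N$ for all $i$ and $n$.

Put $y(t)=x(t)-\bar xw(t)$. Then $y(t)=H(t)y(0)$ with $y(0)\in\one^\perp$, and $z_i(t)-\bar x=y_i(t)/w_i(t)$. For $\theta>\xi$ the series $\sum_t\theta^{-t}\|y(t)\|^2$ has finite expectation, so a.s.\ $\|y(t)\|\leq\theta^{t/2}$ for all large $t$. For large $n$ and $t_n\leq t<t_{n+1}$ we obtain
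\[
\varepsilon(t)\leq\varepsilon(t_n)\leq\frac{\|y(t_n)\|}{\delta N}\leq\frac{\theta^{t_n/2}}{\delta N}.
\]
Since $t_n/t\to1$, this gives $\limsup_t\frac1t\log\varepsilon(t)\leq\frac12\log\theta$ a.s. Now let $\theta\downarrow\xi$ along a sequence.
\end{proof}

\begin{remark}
A positive product cannot be obtained from connectivity and a positive diagonal of $\mE A$ alone. For example, let $A$ be uniform on the two $2\times2$ permutation matrices, as in \cite{G}. This fits Theorem \ref{thm:main} with $q=1$, $\sqrt u=\alpha=r^2=1/2$ and $\beta=0$, yet $H(t)$ is never positive. Here $\xi_1=1$, so monotonicity alone gives the bound.
\end{remark}

\section{Discussion of the first moment condition}
\label{app:mean}

We show that \eqref{eq:rate} can fail if the first relation in \eqref{eq:moments} is weakened to $\one^\top\mE C=q\sqrt u\,\one^\top$.

Let $P$ be half the adjacency matrix of the cycle $1,2,3,4$, and let $\eta=1/100$. In each step, draw a new independent $S$ uniformly from $(0,1)$ and send at most one message. Each of the four directed edges inside $\{1,2\}$ or $\{3,4\}$ is chosen with probability $1/8$ and carries the fraction $\eta S$. Each of the four directed edges between these sets is chosen with probability $\eta^2/8$ and carries the fraction $S$.

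Every edge has $\mE c_{ji}^2=\eta^2/24$, and every column of $\mE C$ sums to $(\eta+\eta^2)/16$. So the weakened conditions hold with
\[
\alpha=\beta=0,\qquad q=\eta,\qquad r^2=1/12,\qquad \sqrt u=(1+\eta)/16 .
\]
All other hypotheses hold too, including the two extra ones in Remark \ref{rem:model}. As $(\mu_2,\mu_3,\mu_4)=(1,1,2)$, we have $\Delta_j\leq1-\eta/8$ for $j>1$ and $\frac{q^2}N\sum_{j>1}b_j=\eta^2/6$. Therefore $\xi_1\leq1-\eta/8+\eta^2/6$, and $\frac12\log\xi_1<-6\eta^2$.

Now take $x(0)=(1,1,-1,-1)^\top$ and put $Y_t=x(0)^\top x(t)/4$. Then $Y_0=1$ and $|Y_t|\leq\varepsilon(t)\leq1$. Only a message between the two sets changes $Y_t$, and this has probability $\eta^2/2$ in each step. Such a message multiplies $Y_t$, which is a.s.\ non-zero, by $1-aS$, where $a$ is determined by the past and the chosen edge. For every real $a$, interpreting $a=0,1$ by continuity,
\[
\int_0^1\log|1-as|\,ds=\Big(1-\frac1a\Big)\log|1-a|-1\geq-2 .
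\]
Indeed, the product on the right is negative only for $1<a<2$, where it is at least $-1/e$. Consequently $\mE\log\varepsilon(t)\geq\mE\log|Y_t|\geq-\eta^2t$. Since $\log\varepsilon(t)\leq0$, Fatou's lemma gives
\[
\mE\Big[\limsup_t\frac1t\log\varepsilon(t)\Big]\geq-\eta^2>\frac12\log\xi_1,
\]
so \eqref{eq:rate} fails.

\end{document}
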